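# Three Levels of Rationality Are Necessary and Sufficient for Robust Second-Price Revenue in Bandits with Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Esmaeili, Shin, and Slivkins asked for bandit algorithms that incentivize strategic agents to perform well and are also robust, meaning that they match the best honest agent under any behavior. Robustness is motivated by the limited rationality of real agents, yet their incentive guarantees require equilibrium play. We determine how much rationality is actually needed. We work in their blind observation model, with finitely many reward values and Lipschitz costs under which maximum performance is not loss-making.

We give a robust algorithm that earns the second-highest performance level among the non-honest agents, up to $\tilde O(n^{2/3})$ over $n$ rounds, whenever these agents are level-3 rational. Their beliefs about each other's characteristics may be arbitrary and wrong.

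We then show that two levels do not suffice for any robust algorithm with finite communication. This holds with linear costs if robustness is required with probability $1-o(1)$, and with suitable convex costs if it is required only in expectation.

## 1 Introduction

An online labor platform repeatedly assigns tasks to workers, who choose how much effort to spend. Esmaeili, Shin, and Slivkins (2025), henceforth ESS, model this as a multi-armed bandit (MAB) problem and identify two objectives. The platform (principal) should be *performance incentivizing*: competition should push the workers (agents) toward their best output. It should also be *robust*: its revenue should not fall below the mean of the best honest agent, however the agents behave.

The two objectives rest on opposite views of the agents. Robustness is wanted because individuals cannot be trusted to play an equilibrium, but the performance guarantees assume that they do. A second-price auction avoids this assumption through dominant strategies. However, it enforces its price by excluding a winner who underperforms. A robust algorithm cannot freely do that, since the underperformer may be the best honest agent.

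In this paper we ask how deeply the agents must reason for a robust algorithm to earn second-price revenue. An agent is level-1 rational if she best responds to some belief. She is level-$(\ell+1)$ rational if she best responds to a belief under which the others are level-$\ell$ rational. The answer is three levels.

Our algorithm adds a *probation* phase to UCB. An agent who only wants to compete for pulls gains no priority by performing well in probation, so she stops pretending there. The principal thereby learns how much revenue robustness really requires, and can charge that amount as a reserve price. For the lower bound, we show that every robust algorithm rewards both bluffing and waiting out a bluff, and that two levels of reasoning cannot remove both.

## 2 Related Work

The closest work is ESS. Under private information, their robust SP+SAMF mechanism has an asymptotic equilibrium with second-price revenue. They rule out bad equilibria only when the top performance level is public and enough agents attain it. We take from them the model, bidding through a pull, and the argument that UCB is robust. Our guarantee needs no equilibrium, and it implies a guarantee for every exact equilibrium under every finite prior. It is narrower than theirs in one respect: honest agents enter our benchmark through their means and not through their maximum performance.

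Braverman et al. (2019) study arms that can withhold rewards, and give a second-price mechanism with bonus pulls. For a mix of strategic and non-strategic arms, their benchmark is the larger of the second-best strategic value and the best non-strategic mean, as ours is. Ben Yahmed, Calauzènes, and Perchet (2024) obtain dominant strategies and square-root regret using monetary bonuses. Both mechanisms stop pulling a winner who underdelivers, and neither is shown to be robust in the sense of ESS. Feng, Parkes, and Xu (2020) and Kleine Buening et al. (2024) study different forms of manipulation.

Our hierarchy is the finite-depth version of rationalizability (Bernheim 1984; Pearce 1984). Chen, Micali, and Pass (2015) show that deeper rationality lets an auction reach higher belief-based revenue benchmarks. Here the benchmark is fixed, and the need for depth comes from robustness. Saran (2016) and de Clippel, Saran, and Serrano (2019) study implementation under bounded depth. The use of small lotteries and rewards to drive iterated elimination is due to Abreu and Matsushima (1992). Our lower bounds replace a strategy by undominated ones that do at least as well, in the manner of Jackson (1992).

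## 3 Model, Objectives, and Main Results

### 3.1 Model Details

There are $k\ge2$ arms (agents) and $n$ rounds. In each round the principal pulls at most one arm. Rewards lie in a finite, arbitrarily fine set $\Omega\subset[0,1]$ containing $0$.

**Reward Modification:** When arm $i$ is pulled, it privately draws $r\sim\mathcal D_i$, with mean $\mu_i$. It then delivers a reward $x\in\Omega$ with $x\le M_i$. We call $M_i\in\Omega$ its *cap*, and $\mathcal D_i$ is supported on $\Omega\cap[0,M_i]$. The principal sees only $x$.

**Utility:** Such a pull is worth $1-f_i(x-r)$ to the arm, and utilities add over pulls. The cost function $f_i$ is nondecreasing and $L$-Lipschitz with $f_i(0)=0$, for a known integer $L\ge1$. We assume *sustainability*: $\mathbb E[1-f_i(M_i-r)]\ge0$. The main model of ESS is the *linear cost* $f_i(c)=c$, which satisfies these conditions with $L=1$.

**Honest Agents:** A *strategic* arm is unrestricted. An *honest* arm must deliver $x\ge r$ and is otherwise free. In particular, it need not report truthfully. An honest arm may be *passive*, in which case its only strategy is to deliver $x=r$ and send default messages. Let $\mu^*_{\mathcal H}$ be the largest mean of an honest arm, or $0$ if there is none.

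**Blind Observations and Private Information:** An arm's *type* consists of $\mathcal D_i$, $M_i$, $f_i$, and whether it is strategic, honest, or passive. It knows its own type and observes only its own pulls and its private messages with the principal. The principal knows only $n,k,L,\Omega$. Communication is finite, so each arm has finitely many pure strategies.

### 3.2 Mechanism Design Objective and Levels of Rationality

A *belief* of arm $i$ is a finitely supported, possibly correlated distribution over the types and pure strategies of the other arms.

**Definition 3.1 (Level-$\ell$ Rationality).** Fix a tolerance $\varepsilon\ge0$. Every pure strategy available to a type is level-0 for that type. A pure strategy is level-$(\ell+1)$ if its expected utility is within $\varepsilon$ of optimal under some belief in which every other arm plays a level-$\ell$ strategy for its type.

These sets shrink as $\ell$ grows, and they expand as $\varepsilon$ grows. Beliefs need not be correct or mutually consistent.

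Let $X$ be the total delivered reward, and let $P(n,S)=\mathbb E[X]$ under profile $S$. Let $M_{(2)}$ be the second-highest cap among the strategic arms, counted with multiplicity. The objective at level $\ell$ is

$$P(n,S)\ge M_{(2)}\,n-o(n)\quad\text{for every profile $S$ of level-$\ell$ strategies.}$$

### 3.3 Robustness Objective

**Definition 3.2.** An algorithm is *$R$-robust* if $\mathbb E[\mu^*_{\mathcal H}n-X]\le R$ for all types and all strategy profiles. It is *strongly $R$-robust* if $\mathbb E[(\mu^*_{\mathcal H}n-X)^+]\le R$ for all of them.

With $R=o(n)$, the first notion is that of ESS. The second says that $X\ge\mu^*_{\mathcal H}n-o(n)$ with probability $1-o(1)$.

### 3.4 Main Results

- **Robustness:** In Section 4 we introduce Probation-UCB, which is strongly $\tilde O(kLn^{2/3})$-robust.
- **Three Levels Suffice:** In Section 5 we show that if two strategic arms are level-3 rational, the algorithm earns the smaller of their caps per round, up to a total loss of $\tilde O(kLn^{2/3})$. The remaining arms may behave arbitrarily.
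- **Failure with Fewer Levels:** In Section 6 we show that level 1 fails for every robust algorithm, already with linear costs. Level 2 fails with linear costs for every strongly robust algorithm, and with suitable convex costs for every robust algorithm.

## 4 A Robust Bandit Mechanism with Probation

Fix $\delta\le 1/(50kL)$ with $\delta^3n>2\ln n$. We assume that $1/\delta$ and $m=\delta n$ are integers. (Given an integer $1/\delta$, discarding fewer than $1/\delta$ rounds achieves this.) Set

$$B=5Lm,\qquad n'=n-km-k-3kB.$$

A *contract* is a pair $(p,N)$ with price $p\in\{0,\delta,\dots,1\}$ and length $N\in\{m,2m,\dots\}$, where $N\le n'$. To award it, the principal tells the arm $(p,N)$ and pulls it $N$ times. If the first $s$ rewards sum to less than $ps$ for some $s$, the arm *defaults* and the contract stops immediately.

**Algorithm 1: Probation-UCB**

1. *Probation.* Pull each arm $m$ times, and let $\pi_i$ be its average reward. Set the reserve $a=\max_j\pi_j-3\delta$.
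2. *Bidding.* Pull each arm once, and call the reward its bid $b_i$. Ask whether the bid is firm (the default answer is no). Arm $i$ is *firm* if it says yes and $\pi_i=0$. Otherwise it is *ordinary*.
3. *Test.* With probability $\delta$, draw an arm $i$ and a contract $(p,N)$ uniformly, award the contract if $i$ is firm and $p\le b_i$, and skip to line 5.
4. *Market.* All arms start active. A firm arm has index $b_i+\delta$. An ordinary arm with $s$ market pulls has index equal to their average reward plus $\sqrt{2\ln n/s}$, or $\infty$ if $s=0$. For at most $n'$ rounds, repeatedly select the active arm $i$ of highest index, breaking ties toward ordinary arms and then by label.
   - (4A) If $i$ is ordinary, pull it once.
   - (4B) If $i$ is firm, let $b'$ be the highest bid of another active firm arm ($0$ if none). Let $p$ be $\min\{b_i,\max\{b',a\}\}$ rounded down to a multiple of $\delta$. Let $N$ be the number of remaining market rounds, rounded down to a multiple of $m$. Award $(p,N)$ if $N>0$. If $i$ defaults, deactivate it and continue. Otherwise end the market.
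5. *Reward phase.* Give arm $i$ the score
$$z_i=1-\pi_i+(1+b_i)\,\mathbb 1[i\text{ is firm and did not default}].$$
With probability $z_i/3$, tell it that this is the reward phase and pull it $3B$ times.

Only firm arms are ever excluded. Such an arm has delivered $m$ zeros, so with high probability it is not an honest arm with mean above $\delta$. It has waived the protection that robustness gives it.

**Theorem 4.1.** Probation-UCB is strongly $23kL\delta n$-robust.

All proofs are in the appendix.

## 5 Private-Information Setting: Three Levels Suffice

In this section the tolerance is any $\varepsilon\le\delta^8n/k^2$. Each level of rationality removes one kind of behavior.

Give every arm independent reward tapes for probation, bidding, ordinary market pulls, contracts, and the reward phase. Because observations are blind, an arm's strategy and tapes determine what it would do under each contract. Call the arm *unreliable* if it is firm and would default on some contract with $p\le b_i$.

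**Lemma 5.1.** Under a level-1 strategy, an arm is unreliable with probability at most $\delta^4/k$.

If nobody defaults, an ordinary arm's probation affects the market only through the price that somebody else pays. Define the *excess* of a strategic arm to be $\pi_i$. For an honest arm, define it as $\pi_i$ minus the average of its probation draws.

**Lemma 5.2.** Under a level-2 strategy, the excess is greater than $\delta$ with probability at most $\delta^2$.

Now the reserve is below $\mu^*_{\mathcal H}$, which an ordinary arm would have to match anyway. A firm bidder also pays nothing for a rival's bluff in the market, because the price ignores market pulls. Let $\hat b_i=b_i$ if $i$ is firm, and $\hat b_i=0$ otherwise.

**Lemma 5.3.** Under a level-3 strategy, a strategic arm has $\mathbb E[M_i-\hat b_i]\le10kL\delta$.

**Theorem 5.4.** Suppose that two strategic arms $i,j$ play level-3 strategies in Probation-UCB. Then, for arbitrary strategies of the other arms,

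$$P(n,S)\ge\max\{\min(M_i,M_j),\ \mu^*_{\mathcal H}\}\,n-43kL\delta n.$$

For large $n$, taking $\delta=\Theta((\ln n/n)^{1/3})$ gives a loss of $O(kLn^{2/3}\ln^{1/3}n)$. Taking $\delta$ to be a small constant allows a tolerance linear in $n$.

**Corollary 5.5.** Fix any finitely supported prior over types and private signals received before play. In every Bayes–Nash equilibrium of Probation-UCB, conditional on any type profile with at least two strategic arms, the revenue is at least $\max\{M_{(2)},\mu^*_{\mathcal H}\}n-43kL\delta n$.

## 6 Failure of Robust Mechanisms with Fewer Levels

The results here apply to all randomized algorithms with finite communication. Arms $3,\dots,k$ are passive with reward $0$. We assume that $\Omega$ contains the finitely many constants used in the proofs. In the three theorems the tolerance is $\varepsilon=0$, which makes them hold for every tolerance.

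The *basic instance* has two strategic arms with $r\equiv0$, cap $1$, and linear cost. Its benchmark is $M_{(2)}=1$.

**Theorem 6.1.** For every $R$-robust algorithm, the basic instance has a profile of level-1 strategies, neither of them weakly dominated, with revenue at most $\frac{143}{144}n+R+1$. Any profile of dominant strategies obeys the same bound.

**Theorem 6.2.** There is a constant $c>0$ such that, for all $n\ge1/c$ and every algorithm that is strongly $cn$-robust on linear-cost instances, the basic instance has a profile of level-2 strategies with revenue at most $(1-c)n$.

**Proof Idea.** To earn full revenue, every level-2 strategy of arm 2 must pay nearly the full price against a rival that performs well. Suppose arm 2 believes that its rival is honest and level-1 rational. We find such a rival that does at least as well as a brief bluff against every opponent. To match the bluff against opponents who give up late, it must make arm 2 pay nearly the full price. To match it against opponents who give up early, it must sometimes wait. Arm 2 gains more by exploiting this waiting than by paying the full price, which is a contradiction.

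This argument uses strong robustness and a mistaken belief about the rival's type. With convex costs, neither is needed.

**Theorem 6.3.** There are constants $c>0$ and $L$, and an instance with two strategic arms of cap $1$ and convex costs, such that the following holds. For all $n\ge1/c$, every $cn$-robust algorithm has a profile of level-2 strategies with revenue at most $(1-c)n$. This remains true if all beliefs must be correct about the types.

Finally, further levels do not improve the benchmark, and the tolerance must shrink along with $R/n$. Part (a) below adapts the second-price barrier of Braverman et al. (2019).

**Proposition 6.4.** Consider an $R$-robust algorithm and a positive $\zeta\ge\sqrt{R/n}$.

(a) Lower arm 2's cap in the basic instance to $v$, where $v,v+\zeta\in\Omega$. Then every Nash equilibrium has revenue at most $(v+2\zeta)n$.

(b) If $\zeta,2\zeta,\dots,\ell\zeta\in\Omega$ and $\varepsilon\ge3\zeta n$, the basic instance has a level-$\ell$ profile with revenue at most $\ell\zeta n$.

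The constants $c$ in our proofs are extremely small. Thus Theorems 6.2 and 6.3 exclude a sublinear loss, but not a good constant-factor approximation. For linear costs with robustness only in expectation, we leave open whether the answer is two or three. We do not claim that the rate $n^{2/3}$ is optimal.

## Appendix A: Omitted Proofs for Sections 4 and 5

The conditions on $\delta$ imply

$$\sqrt{2\ln n/m}<\delta,\qquad \sqrt{2n\ln n}\le m,\qquad \sqrt n+1\le m,\qquad B-L\ge m.$$

Call an honest arm $j$ *clean* if its probation draws average within $\delta$ of $\mu_j$ and, for every $s\le n$, its first $s$ market draws average at least $\mu_j-\sqrt{2\ln n/s}$. By Hoeffding's inequality this fails with probability at most $2n^{-4}+n^{-3}\le\delta^2$. A clean ordinary arm always has index at least $\mu_j$. A clean firm arm has $\mu_j\le\delta$.

**Claim A.1.** Let $v\in[0,1]$. Suppose the market is run, some active arm has index at least $v$ throughout it, and every contract has price at least $v-5\delta$. Then $X\ge vn-22kLm$.

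*Proof.* An ordinary arm with $T\ge1$ market pulls had index at least $v$ just before the last one. Hence it delivered at least $v(T-1)-\sqrt{2n\ln n}\ge vT-2m$. A firm arm with $T$ market pulls delivered at least $(v-5\delta)T-1$. Fewer than $m$ market rounds are unused, and $n-n'\le17kLm$. The total shortfall is at most $2km+5m+m+17kLm\le22kLm$. ∎

### Proof of Theorem 4.1

Assume that the best honest arm is clean and the market is run. This fails with probability at most $2\delta$. If that arm is firm, then $\mu^*_{\mathcal H}\le\delta$ and the shortfall is at most $m$.

Otherwise its index is always at least $\mu^*_{\mathcal H}$. Every selected firm arm therefore has $b_i>\mu^*_{\mathcal H}-\delta$. Also $a\ge\mu^*_{\mathcal H}-4\delta$. So every price is at least $\mu^*_{\mathcal H}-5\delta$, and Claim A.1 applies. The expected positive shortfall is at most $22kLm+2m\le23kLm$. ∎

In the next three proofs, $S$ is the strategy of arm $i$ under consideration, and we fix a belief that justifies it. We may assume that $S$ and its alternatives play optimally in the reward phase, since this only improves $S$ and changes none of the quantities in the lemmas. A unit of score is then worth a fixed amount, which is at least $B$. The utility of any round lies in $[1-L,1+L]$, so utilities before the reward phase differ between any two runs by at most $2Ln$.

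### Proof of Lemma 5.1

Modify $S$ as follows: at the pull where it would default, and for the rest of the contract, deliver $M_i$. This avoids default because $p\le b_i\le M_i$. It costs at most $L$ at that pull, and the later pulls have nonnegative expected utility by sustainability. The score rises by at least $1$. The expected gain is therefore at least $m\Pr[S\text{ defaults}]$.

There are at most $(1/\delta+1)(1/\delta-1)\le\delta^{-2}$ contracts. The test alone thus gives

$$\Pr[S\text{ defaults}]\ge(\delta^3/k)\Pr[i\text{ is unreliable}].$$

Since the gain is at most $\varepsilon$, the last probability is at most $\varepsilon k/(m\delta^3)\le\delta^4/k$. ∎

### Proof of Lemma 5.2

Let $S'$ deliver the least permitted reward during probation, while privately simulating $S$. It says yes exactly when $S$ would have been firm, and otherwise continues as $S$ would. Its probation is weakly cheaper, and its score exceeds that of $S$ by the excess of $S$.

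If $S$ is firm, the two runs are identical. Otherwise $i$ is ordinary in both runs, and the markets agree until a firm arm is first selected. If no other arm is unreliable, that selection ends the market in both runs, whatever the price. Arm $i$ then has the same market utility in both. It receives nothing in the test.

By Lemma 5.1, some other arm is unreliable with probability at most $\delta^4$. Hence

$$B\,\mathbb E[\text{excess}]\le\varepsilon+2Ln\delta^4\le3Ln\delta^4.$$

The excess is nonnegative and $B=5L\delta n$, so Markov's inequality finishes the proof. ∎

### Proof of Lemma 5.3

For $p\in[0,M_i]$, let $U(p)$ be the largest expected utility of a single pull, over randomized response rules with mean reward at least $p$. Let $\Phi(p,N)$ be the largest expected utility of completing contract $(p,N)$ with no possibility of default, and set $\Phi(\cdot,0)=0$.

**Claim A.2.** $U$ is concave, nonincreasing and $L$-Lipschitz, with values in $[0,2L]$. The function $\Phi(p,N)$ is nondecreasing in $N$, and $\Phi(p,N)\ge NU(p)-Lm$.

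*Proof.* Mixing rules gives concavity, and sustainability gives $U\ge0$. Mixing a rule with the constant $M_i$ raises its cost by at most $L$ times the increase in its mean, which gives the Lipschitz bound. Appending pulls that deliver $M_i$ shows that $\Phi$ is monotone.

For the last statement, draw proposals $y_s$ from the optimal rule for $U(p)$. Deliver $y_s$ unless it would cause a default, in which case deliver $M_i$. Considering the last such replacement shows that the total added reward is at most

$$1+\max_{s\le N}\Big(ps-\sum_{t\le s}y_t\Big)^+.$$

The $y_s$ are i.i.d. with mean at least $p$ and variance at most $1/4$. By Doob's $L^2$ inequality, the expectation of this bound is at most $1+\sqrt N\le m$. The added cost is at most $Lm$. ∎

Let $S^*$ deliver zeros in probation, bid $M_i$ firmly, and complete every contract optimally. By the modification in Lemma 5.1, which leaves $\hat b_i$ unchanged, we may assume that $S$ never defaults.

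The *environment* consists of the other arms' types, strategies and tapes, together with the coins of line 3. It is independent of $i$'s tapes. Call it *regular* if no other arm is unreliable, every other arm has excess at most $\delta$, and all honest arms are clean. By Lemmas 5.1 and 5.2, it is irregular with probability at most $3k\delta^2$.

Fix a regular environment and $i$'s probation and bidding draws. We show that

$$\text{switching from $S$ to $S^*$ gains at least } m(M_i-\hat b_i)\text{ in expectation.}\tag{1}$$

*The contract available to a firm bid.* Suppose the market is run. Let $\mu$ be the largest honest mean in this environment ($0$ if none), and let $b^-$ be the highest firm bid of another arm ($0$ if none). Put $a^-=\max_{j\ne i}\pi_j-3\delta$. Regularity gives $a^-\le\mu-\delta$. Either $\mu\le\delta$, or the best honest arm is ordinary and always has index at least $\mu$. Therefore

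$$a^-\le0,\quad\text{or another arm always has index at least }a^-+\delta.\tag{2}$$

Let $p^\circ$ be $\max\{b^-,a^-\}$ rounded down to a multiple of $\delta$. Suppose $i$ is firm with bid $b$ and is selected. No other arm defaults, so $b\ge b^-$, and (2) gives $b\ge a^-$. The price is thus $p^\circ$, regardless of $b$.

For an ordinary arm $j\ne i$, let $T_j(b)$ be the first number of market pulls at which its index is below $b+\delta$ ($\infty$ if there is none). By blindness, the environment determines this number. If $i$ comes first among the firm arms, it is selected after exactly $\sum_jT_j(b)$ market rounds, provided the market lasts that long. Otherwise it is never selected. Hence its contract length $N(b)$, taken as $0$ if there is no contract, is nondecreasing in $b$. Write $N=N(M_i)$. The strategy $S^*$ earns $\Phi(p^\circ,N)$ in the market.

*Case 1: $S$ is firm with bid $b$.* It earns at most $\Phi(p^\circ,N(b))\le\Phi(p^\circ,N)$ in the market. If the test is run instead, $S^*$ receives every contract that $S$ does, and $\Phi\ge0$. The higher bid costs at most $L(M_i-b)$ and adds $M_i-b$ to the score. This proves (1).

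*Case 2: $S$ is ordinary.* It earns nothing in the test. Suppose the market is run, and let $T$ be its number of market pulls. We claim that

$$T\le N+m\qquad\text{and}\qquad\sum_{s\le T}x_s\ge p^\circ(T-m).\tag{3}$$

Both statements are trivial if $T\le m$. Otherwise consider the moment before its last pull, and let $\bar x\le M_i$ be its average reward then. Its index is the highest and is below $\bar x+\delta$. Thus $\bar x$ exceeds every other firm bid, and $\bar x\ge a^-$ by (2). So $\bar x\ge p^\circ$, which gives the second statement. It also follows that a firm bid of $M_i$ would come first, and that every other ordinary arm $j$ has already had at least $T_j(M_i)$ pulls. Hence $T\le n'-\sum_jT_j(M_i)<N+m$.

If $N=0$, the market utility of $S$ is at most $2Lm$. If $N>0$, then $p^\circ\le M_i$, and $U$ has a supergradient $-\lambda\in[-L,0]$ at $p^\circ$. Every response rule therefore satisfies

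$$\mathbb E[1-f_i(x-r)]\le U(p^\circ)+\lambda\,(p^\circ-\mathbb E x).$$

The event $\{T\ge s\}$ is determined by $i$'s first $s-1$ market draws. Summing over pulls, and using (3) and Claim A.2, bounds the expected market utility of $S$ by

$$(N+m)U(p^\circ)+Lm\le\Phi(p^\circ,N)+4Lm.$$

On the other hand, $S^*$ raises the score by at least $1+M_i$, pays at most $LM_i$ more for its bid, and has a weakly cheaper probation. Its gain is at least $B(1+M_i)-LM_i-4Lm\ge mM_i$. This proves (1).

In an irregular environment $S^*$ still has the highest possible score, so it loses at most $2Ln$. Taking expectations,

$$m\,\mathbb E[M_i-\hat b_i]\le\varepsilon+3k\delta^2(2Ln+m)\le10kL\delta^2n.\qquad∎$$

### Proof of Theorem 5.4

Let $v=\min(\hat b_i,\hat b_j)$. By Lemma 5.3, $\mathbb Ev\ge\min(M_i,M_j)-20kL\delta$. With probability at least $1-2\delta$, the market is run and neither arm is unreliable.

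On this event, if $v>0$, both arms are firm and remain active throughout the market. Every contract holder then has a bid of at least $v$ and an active firm rival with a bid of at least $v$. All prices are at least $v-\delta$, so Claim A.1 gives $X\ge vn-22kLm$. This also holds trivially if $v=0$.

The total expected loss is at most $20kLm+22kLm+2m\le43kLm$. Theorem 4.1 supplies the term $\mu^*_{\mathcal H}$. ∎

### Proof of Corollary 5.5

Every pure strategy used with positive probability is a best response to the arm's posterior, which is supported on other strategies used in the equilibrium. By induction, all of them are level-$\ell$ for every $\ell$. Apply Theorem 5.4 to each realized profile. ∎

## Appendix B: Omitted Proofs for Section 6

We divide all totals by $n$. Thus $y=X/n$ and $\rho=R/n$, while $t_i$, $e_i$ and $u_i$ denote arm $i$'s share of the rounds, its total cost, and its expected utility. Runs are compared using the same coins for the algorithm.

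The strategy $h_v$ always delivers $v$. Explicitly described strategies send default messages. To *quit* means to deliver $0$ from then on. In the basic instance a pull is worth $1-x\ge0$, so each arm's realized utility is at most $1-y$.

**Fact B.1.** If an arm with deterministic draws always delivers at least $v\in\Omega$, then $\mathbb Ey\ge v-\rho$. Under strong robustness, $Z_v=(v-y)^+$ satisfies $\mathbb EZ_v\le\rho$.

*Proof.* An honest arm with $r\equiv v$, cap $1$ and linear cost can produce the same transcript. ∎

**Fact B.2.** Fix the types of arms 1 and 2. For every strategy $\beta$ of either arm, there is a mixture $\beta'$ of level-1 strategies, none weakly dominated, that earns at least as much as $\beta$ against every strategy of the other arm.

*Proof.* Among the mixtures that do at least as well as $\beta$ everywhere, choose one maximizing the sum of payoffs over the opponent's pure strategies. No strategy in its support is weakly dominated by a mixture, since replacing it would increase this sum. In a finite two-player game, a strategy not strictly dominated by a mixture is a best response to some belief (Pearce 1984, Lemma 3). ∎

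### Proof of Theorem 6.1

Let $\alpha$ be the largest value of $1-\mathbb Ey$ over pure profiles in which neither strategy is weakly dominated. Let $\beta=h_{1/4}$ for arm 2, and take $\beta'$ from Fact B.2. Applying that fact to arm 1 shows that no strategy earns more than $\alpha$ against $\beta'$. In the run $(h_{3/4},\beta')$ we therefore have $\mathbb Et_1\le4\alpha$, and so $\Pr[t_1\ge1/9]\le36\alpha$. In the same run, Fact B.1 gives $u_2\le1/4+\rho$.

Let $\sigma$ play $h_{3/4}$ and quit after $\lceil n/9\rceil$ pulls. The runs $(\sigma,\beta')$ and $(h_{3/4},\beta')$ agree unless $t_1\ge1/9$, so

$$u_2(\sigma,\beta')\le\tfrac14+\rho+36\alpha.$$

In the run $(\sigma,\beta)$, Fact B.1 gives $\frac14-\rho\le\frac34(\frac19+\frac1n)+\frac14\mathbb Et_2$. Thus

$$u_2(\sigma,\beta)=\tfrac34\,\mathbb Et_2\ge\tfrac12-3\rho-\tfrac3n.$$

Comparing the two bounds yields $\alpha\ge\frac1{144}-\rho-\frac1n$. For a profile of dominant strategies, let $\alpha$ be its loss and use arm 2's dominant strategy as $\beta'$. ∎

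### Proof of Theorem 6.2

Fix $\Delta>0$ with $121\Delta e^{120}\le1/2$, and set $c=\Delta^6$. Then $\rho$ and $1/n$ are at most $\Delta^3$. Suppose for contradiction that every level-2 profile has $\mathbb Ey>1-c$. A best response to a level-2 strategy is itself level-2. Hence

$$\text{the true type of arm 1 earns at most $c$ against any level-2 strategy.}\tag{4}$$

Consider a *believed type* for arm 1. It is honest, with $r\equiv\mu=1-\Delta$, cap $p=1-\Delta^3$, and linear cost. Below, $u_1$ refers to this type, for which every pull is worth between $1-\Delta$ and $1$.

Let $\beta$ deliver $p$ for $\lceil\Delta^2n\rceil$ pulls and $\mu$ afterward. Its cost is at most $2\Delta^3$. Take $\beta'$ from Fact B.2, and let $\tau$ be a pure best response of arm 2 to $\beta'$. Then $\tau$ is level-2. The next two claims contradict its optimality.

**Claim B.3.** $u_2(\beta',\tau)\le7\Delta^2$.

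*Proof.* The true type of arm 1 can imitate $\beta'$ and earn at least $\Delta^3$ per pull. By (4), $\mathbb Et_1\le\Delta^3$ in the run $(\beta',\tau)$.

Let $\tau^\circ$ follow $\tau$ and quit once its own total reward reaches $(1-\Delta^2)n$. Let $w$ be the probability of reaching this threshold against $\beta'$. At most $\Delta^2n$ rounds remain at that point, so

$$u_1(\beta',\tau^\circ)\le\Delta^3+w\Delta^2.$$

In the run $(h_p,\tau^\circ)$ we have $p-Z_p\le y\le1-\Delta^2+1/n+t_1$. By Fact B.1, $\mathbb E\min(t_1,\Delta^2)\ge\Delta^2-3\Delta^3$. This minimum is unchanged when $\beta$ replaces $h_p$, so

$$u_1(\beta,\tau^\circ)\ge(1-\Delta)(\Delta^2-3\Delta^3)\ge\Delta^2-4\Delta^3.$$

Since $\beta'$ does at least as well as $\beta$, we get $w\ge1-5\Delta$.

In the run $(\beta',\tau)$, arm 2 earns at most $1-y$. This is at most $\Delta^2$ if the threshold is reached, and at most $\Delta+Z_\mu$ in any case. Therefore $u_2(\beta',\tau)\le\Delta^2+5\Delta^2+\rho\le7\Delta^2$. ∎

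**Claim B.4.** For $q=1-\Delta/2$, we have $u_2(\beta',h_q)\ge7.5\Delta^2$.

*Proof.* Let $W$ be arm 2's share in the run $(\beta',h_q)$. Put

$$F(s)=\Pr[W<s],\qquad G(s)=\mathbb E(s-W)^+=\int_0^sF.$$

For $0<s\le1/2$, let $h_q^s$ play $h_q$ and quit after $\lceil sn\rceil$ pulls.

In the run $(\beta,h_q^s)$, Fact B.1 gives $\mu-\rho\le qs+1/n+\mu\,\mathbb Et_1+2\Delta^3$. Using $\mu\ge1/2$ and $q/\mu\le1+\Delta$, and subtracting the cost of $\beta$,

$$u_1(\beta,h_q^s)\ge1-s-\Delta s-10\Delta^3.$$

Now consider the run $(\beta',h_q^s)$. If $W\ge s$, arm 1 earns at most $1-s$. If $W<s$, the run coincides with $(\beta',h_q)$. In that run $q-Z_q\le qW+\mu t_1+e_1$ and $t_1\le1-W$, so

$$e_1\ge\tfrac\Delta2(1-W)-Z_q\ge\tfrac\Delta4-Z_q.$$

Arm 1 then earns at most $1-W-\Delta/4+Z_q$. Altogether,

$$u_1(\beta',h_q^s)\le1-s+G(s)-\tfrac\Delta4F(s)+\Delta^3.$$

Since $\beta'$ does at least as well as $\beta$, for $s\le30\Delta$ we obtain

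$$F(s)\le\frac4\Delta\int_0^sF+4s+44\Delta^2\le\frac4\Delta\int_0^sF+121\Delta.$$

Grönwall's inequality gives $F(30\Delta)\le121\Delta e^{120}\le1/2$. Thus $\mathbb EW\ge15\Delta$, and arm 2 earns $\Delta/2$ per pull. ∎

This completes the proof of the theorem. ∎

### Proof of Theorem 6.3

Let $D=1/40000$, $c=D^4$ and $L=D^{-2}$. Arm 1 has $r\equiv1-D$ and $f_1(z)=z^+/D$. Arm 2 has $r\equiv1-D^2$ and $f_2(z)=z^+/D^2$. Both are strategic with cap $1$. Every pull is worth between $0$ and $1$, and $u_1\le(1-\mathbb Ey)/D$. All beliefs below use the true types.

Suppose every level-2 profile has $\mathbb Ey>1-c$. As in (4), arm 1 then earns at most $D^3$ against any level-2 strategy.

Let $\beta$ deliver $p=1-D^2/2$ for $\lceil Dn\rceil$ pulls and $1-D$ afterward. Its cost is at most $2D$. By Fact B.1, when it is played, the expected fraction of rounds with no reward is at most $2D$. So for every strategy $\sigma$ of arm 2,

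$$u_1(\beta,\sigma)\ge1-\mathbb E[\text{fraction of rounds with a positive reward from arm 2}]-4D.\tag{5}$$

Take $\beta'$ from Fact B.2, and a pure best response $\tau$ to it. Then $\tau$ is level-2.

*First, $\tau$ spends little against $\beta'$.* Let $h=h_{1-D^2}$, which costs arm 2 nothing. Fact B.1 gives $u_1(\beta',h)\le2D$. Let $h^\circ$ play $h$ and quit after $\lceil(1-\sqrt D)n\rceil$ pulls, and let $w$ be the probability that it receives this many pulls against $\beta'$. By (5),

$$\sqrt D-5D\le u_1(\beta,h^\circ)\le u_1(\beta',h^\circ)\le2D+w\sqrt D.$$

Hence $w\ge1-7\sqrt D$ and $u_2(\beta',h)\ge1-8\sqrt D$. Since $\tau$ earns at least this much, $\mathbb Ee_2\le8\sqrt D$ in the run $(\beta',\tau)$.

Let $\tau^\circ$ follow $\tau$ and quit once its cost reaches $n/4$. By Markov's inequality,

$$u_1(\beta',\tau^\circ)\le D^3+32\sqrt D<0.17.$$

*Second, $\tau$ spends heavily against $\beta$.* In the run $(h_p,\tau)$, each pull is worth $D/2$ to arm 1. So $\mathbb Et_1\le2D^2$ and $\Pr[t_1>D]\le2D$. Also $y\le1-D^2+D^2(t_1+e_2)$, and Fact B.1 gives $\mathbb Ee_2\ge1/2-3D^2$.

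When $t_1\le D$, this run coincides with $(\beta,\tau)$. A pull costs at most $1$, so in that case at least an $e_2-1/4-1/n$ fraction of the rounds comes after $\tau^\circ$ quits. By (5),

$$u_1(\beta,\tau^\circ)\ge\tfrac12-3D^2-2D-\tfrac14-\tfrac1n-4D>0.24.$$

This contradicts the choice of $\beta'$. ∎

### Proof of Proposition 6.4

Suppose arm 2 never delivers more than $v$ and arm 1 plays $h_{v+\zeta}$. Then $v+\zeta-\rho\le\mathbb Ey\le v+\zeta\,\mathbb Et_1$. Hence $\mathbb Et_1\ge1-\zeta$ and $u_1\ge1-v-2\zeta$.

For (a), arm 1 earns at least this much in equilibrium, and $\mathbb Ey\le1-u_1$.

For (b), Fact B.1 shows that no strategy earns more than $1-v+\rho$ against $h_v$. Thus $h_{v+\zeta}$ is within $3\zeta n$ of a best response to $h_v$. By symmetry and induction, $h_{\ell\zeta}$ is level-$\ell$ for both arms. ∎
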